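# Finite Error Sets for Henig Approximate Proper Efficiency: An Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

This work studies how small the error set $C$ of Henig $(C,\varepsilon)$-proper efficiency can be, when $\mathbb R^p$ is ordered by a closed, pointed, solid convex cone. We make two requirements for all problems with bounded image: approximate solutions exist for each $\varepsilon>0$, and a point that is an approximate solution for all $\varepsilon>0$ is efficient. First, the least cardinality of such a set $C$ is identified with the least illumination number of a base of the cone. Then, for every $p\ge2$, we construct a cone for which this number is at least $e^{cp}$, where $c>0$ is an absolute constant. This is optimal up to the value of $c$. It also answers negatively a question of Bezdek and Lángi on spherical illumination, which amounts to asking whether $p$ points always suffice.

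*Keywords:* Vector optimization, proper $\varepsilon$-efficiency, limit behavior, illumination number, projective image

*2020 Mathematics Subject Classification:* 90C29, 52A20, 52A55, 52C17

## 1. Introduction

Approximate solutions of a vector optimization problem depend on how the error is measured. In the notions due to Kutateladze [13] and El Maghri [7], the error is one vector. Gutiérrez, Huerga, Jiménez and Novo [9] replaced this vector by a set $C$ and combined it with the proper efficiency of Henig [12]. They showed that their solutions behave correctly as the error vanishes if $C$ is a whole base of the ordering cone [9, Theorems 3.8 and 3.9], and that a singleton can fail [9, Example 3.10]. Other suitable error sets were given in [10].

It is natural to ask how far the base can be reduced. This turns out to be a question about illuminating convex bodies (see [3]), with one difference from the classical problem: the base of the cone may be chosen freely, so the body may be replaced by any of its projective images.

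This freedom is substantial. Bezdek and Lángi [4], who introduced the resulting quantity in spherical terms, proved that it equals $d+1$ for every polytope of dimension $d>2$. Thus the cube, which needs $2^d$ directions, gives no nontrivial lower bound. They asked whether $d+1$ suffices for all convex bodies (see [4, Problem 2] for the polar form), and we know of no earlier counterexample. Naszódi [14] constructed bodies close to the ball with exponential illumination number, but his estimate concerns one base only.

In this work we construct cones in $\mathbb R^p$ all of whose bases need exponentially many directions. Section 2 fixes the notation and states the tools. In Section 3 we relate finite error sets to illumination, and we show that the Hermitian positive semidefinite cone already requires superpolynomially many points. In Section 4 we develop a way of inserting flat discs into the graph of a convex function, with estimates independent of the dimension. In Section 5 discs are inserted at all scales, and the exponential bound follows. The use of sparse random singularities is inspired by [14], and the last step uses Benzécri's method of taking limits of rescaled cones [2].

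## 2. Preliminaries

Let $p\ge2$ and let $D\subset\mathbb R^p$ be a closed, pointed, solid convex cone. Its positive polar cone is $D^+$, and $D^{s+}=\operatorname{int}D^+$. Each $\xi\in D^{s+}$ defines a compact base
$$B_\xi:=\{d\in D:\langle\xi,d\rangle=1\}.$$
The open Euclidean ball is denoted by $\mathbb B(u,r)$. Derivatives are measured in operator norm. A constant is *absolute* if it depends on nothing, in particular not on the dimension. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

Consider the problem
$$\operatorname{Min}_D\{f(x):x\in S\},$$
where $S\neq\emptyset$ and $f:S\to\mathbb R^p$. A point $x_0\in S$ is efficient, written $x_0\in\mathrm E(f,S,D)$, if $f(x_0)-f(x)\notin D\setminus\{0\}$ for all $x\in S$. An *error set* is a nonempty set $C\subset\mathbb R^p\setminus\{0\}$ with $\operatorname{cl}\operatorname{cone}C\cap(-D)=\{0\}$.

**Definition 2.1** ([9, Definition 3.1]). Let $C$ be an error set and $\varepsilon>0$. For $x_0\in S$, we write $x_0\in\mathrm{He}(f,S,C,\varepsilon)$ if there is a convex cone $D'\ne\mathbb R^p$ such that $D\setminus\{0\}\subset\operatorname{int}D'$, $C\cap(-\operatorname{int}D')=\emptyset$ and
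$$(f(S)-f(x_0))\cap(-\varepsilon C-\operatorname{int}D')=\emptyset .$$

**Definition 2.2.** A vector $h\in\xi^\perp$ *illuminates* $b\in B_\xi$ if $b+\varepsilon h\in\operatorname{int}D$ for some $\varepsilon>0$. The *illumination number* $I(B_\xi)$ is the least number of vectors that together illuminate all points of $B_\xi$.

With $d=p-1$, it is classical that $I(B_\xi)\ge d+1$. For $d\geq 2$ one also has (see [3, Corollary 2.11])
$$I(B_\xi)\le\binom{2d}{d}d(\ln d+\ln\ln d+5).\tag{1}$$

We use the following known facts. Part (a) follows from [1, Lemma 2.2] and part (b) from [6, Lemma 2.2]. Parts (c) and (d) are in [5], where (d) extends the net theorem of [11].

**Lemma 2.3.**

(a) *If $e$ is uniform on the unit sphere or unit ball of $\mathbb R^m$, $|a|\le1$ and $t>0$, then $|\langle a,e\rangle|>t$ with probability at most $2e^{-mt^2/2}$.*

(b) *There is an absolute $c_0>0$ such that, for large $n$, the first $\lfloor n/2\rfloor$ coordinates of a uniform unit vector of $\mathbb R^n$ have norm less than $1/2$ with probability at most $e^{-c_0n}$.*

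(c) *The intersections of $N$ open linear half-spaces of $\mathbb R^m$ form a family of VC dimension at most $2mN\log_2(3N)$.*

(d) *Consider a countable family of events of VC dimension at most $v$, where $v\geq1$, and let $0<\epsilon<1$. With probability at least $1/2$, a sample of $L\ge(8v/\epsilon)\log_2(13/\epsilon)$ independent points meets every member of probability greater than $\epsilon$.*

## 3. Finite error sets and illumination

**Definition 3.1.** An error set $C$ is *reliable* if every problem with $f(S)$ bounded satisfies

- (R1) $\mathrm{He}(f,S,C,\varepsilon)\ne\emptyset$ for all $\varepsilon>0$;
- (R2) $\bigcap_{\varepsilon>0}\mathrm{He}(f,S,C,\varepsilon)\subset\mathrm E(f,S,D)$.

The least cardinality of a reliable set is denoted by $\mathcal N(D)$.

Every base $B_\xi$ is reliable by [9, Theorems 3.9 and 4.4]. The next result determines how many points are really needed.

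**Theorem 3.2.** *We have*
$$\mathcal N(D)=\min_{\xi\in D^{s+}}I(B_\xi).$$
*Moreover, for each $\xi\in D^{s+}$ there is a reliable set $C$ with at most $I(B_\xi)$ points such that, for every problem, every $\varepsilon>0$ and all $x,x_0\in S$,*
$$x_0\in\mathrm{He}(f,S,C,\varepsilon),\quad f(x_0)-f(x)\in D\quad\Longrightarrow\quad\langle\xi,f(x_0)-f(x)\rangle<\varepsilon.\tag{2}$$

*Proof.* Let $h_1,\dots,h_N$ illuminate $B_\xi$, and fix $e\in B_\xi\cap\operatorname{int}D$. The sets
$$\{b\in B_\xi: b+th_l\in\operatorname{int}D\text{ for some }l\}$$
are relatively open, increase as $t\downarrow0$ and cover $B_\xi$. Hence one of them equals $B_\xi$. For this $t$, compactness gives $\eta>0$ such that
$$B_\xi\subset C+\operatorname{int}D,\qquad C:=\{\eta e-th_l:1\le l\le N\}.$$
Since $\xi$ equals $\eta$ on $C$, this is an error set. Every $\varepsilon\eta$-minimizer of $\xi\circ f$ satisfies Definition 2.1 with $D'=\{y:\langle\xi,y\rangle\ge0\}$, which gives (R1). If $d\in D$ and $\langle\xi,d\rangle\ge\varepsilon$, then $d\in\varepsilon B_\xi+D\subset\varepsilon C+\operatorname{int}D$. This gives (2), and hence (R2).

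Conversely, let $C=\{c_1,\dots,c_N\}$ be reliable. Suppose that some convex combination $\sum\lambda_lc_l$ equals $-d$, with $d\in D$. Put $w_l=c_l+d$, $\varepsilon=1/N$, $f=\mathrm{id}$ and $S=\operatorname{co}\{w_1,\dots,w_N\}+\mathbb B(0,1)$.

Write $y\in S$ as a convex combination $\sum t_lw_l$ plus a vector of $\mathbb B(0,1)$, and choose $i$ with $t_i\ge\varepsilon$. Since $\sum\lambda_lw_l=0$, we have $y-\varepsilon w_i\in S$. As $S$ is open, it contains a point of $y-\varepsilon c_i-\operatorname{int}D$. Thus no $y\in S$ is an approximate solution, contrary to (R1).

Therefore $\operatorname{co}C\cap(-D)=\emptyset$. By strict separation and a small perturbation, some $\xi\in D^{s+}$ is positive on $C$.

Let $b\in B_\xi$. We claim that $b-\varepsilon c_l\in D$ for some $l$ and some $\varepsilon>0$. Otherwise, for each $\varepsilon>0$ the compact set $[0,b]-\varepsilon C$ misses $D$. It then misses $D'=\operatorname{cone}(B_\xi+\mathbb B(0,\delta))$ for small $\delta>0$. So $b\in\mathrm{He}(\mathrm{id},[0,b],C,\varepsilon)$ for all $\varepsilon>0$, contrary to (R2).

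Finally, take $e\in B_\xi\cap\operatorname{int}D$ and put $h_l=\langle\xi,c_l\rangle e-c_l\in\xi^\perp$. If $b-\varepsilon c_l\in D$, then $b+\varepsilon h_l\in\operatorname{int}D$. Hence $I(B_\xi)\le N$. □

**Remark 3.3.** (a) The lower bound uses only the identity mapping on bounded convex sets.

(b) Definition 3.1 does not ask that every exact proper solution be an approximate solution, and the sets constructed above need not have this property. Lower bounds for $\mathcal N(D)$ remain valid if it is also required.

(c) A vector $h\in\xi^\perp$ illuminates $b$ exactly when it is positive on $(D^+\cap b^\perp)\setminus\{0\}$. By [4, Theorem 4], $\mathcal N(D)$ is therefore the spherical illumination number of $D\cap\mathbb S^{p-1}$. In particular, [4, Corollary 2] gives $\mathcal N(D)=p$ for polyhedral cones with $p\ge4$.

**Example 3.4.** Let $D$ be the cone of positive semidefinite Hermitian $m\times m$ matrices, $m\ge2$, so that $p=m^2$. We show that
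$$\mathcal N(D)>m^{m-1}.$$
All bases are equivalent under congruences, so it suffices to consider matrices of trace one. If a traceless matrix $H$ illuminates $vv^*$, then $H$ is positive definite on $v^\perp$. After scaling, its eigenvalues are $-1,\lambda_1,\dots,\lambda_{m-1}$, with $\lambda_i>0$ and $\sum\lambda_i=1$.

In an orthonormal eigenbasis, write $v=(v_0,\dots,v_{m-1})$ and $\sigma=\sum_{i\ge1}|v_i|^2/\lambda_i$. Then $v_0\ne0$. Testing $H$ on the vector $(-\sigma/\bar v_0,v_1/\lambda_1,\dots,v_{m-1}/\lambda_{m-1})\in v^\perp$ gives $\sigma<|v_0|^2$. For a standard complex Gaussian vector, the $|v_i|^2$ are independent exponential variables. This inequality therefore has probability
$$\prod_{i\ge1}\frac{\lambda_i}{1+\lambda_i}\le m^{1-m},$$
by concavity of $\ln(\lambda/(1+\lambda))$. Finitely many proper open sets covering the connected projective space must overlap in positive measure, so the bound follows.

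For $m=3$ we obtain $\mathcal N(D)\ge10>p$, an explicit negative answer to the question in [4].

## 4. Convex functions with flat discs

From now on $n\geq4$, $k=\lfloor n/2\rfloor$ and $\mathbb R^n=\mathbb R^k\times\mathbb R^{n-k}$. Put
$$Q:=\{u=(u',u''):|u'|\le1,\ |u''|\le1\}.$$

**Definition 4.1.** (a) A function $g$ is *$K$-regular* at $u$ if it is $C^3$ on $\mathbb B(u,1/K)$ and satisfies $K^{-1}I\le\nabla^2g\le KI$ and $\|\nabla^3g\|\le K$ there.

(b) Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, $w\in\mathbb R^n$ and $t>0$. A *$K$-frame* of $\varphi$ at $(w,t)$ is a function
$$g(u)=t^{-1}\big(\varphi(w+Au)-\ell(u)\big),$$
with $A$ linear and invertible and $\ell$ affine, such that:

- $g(0)=-1$ and $|g|\le K$ on $\mathbb B(0,3)$;
- $g(u)\ge1$ if $u\in Q$ and $|u''|=1$;
- $g$ is $K$-regular at each $u\in Q$ with $|g(u)|\le1/2$.

These conditions involve $\varphi$ only on $w+A\mathbb B(0,3)$, which we call the *domain* of the frame. Frames are preserved by affine changes of variable, by adding an affine function to $\varphi$, and by multiplying $\varphi$ and $t$ by the same positive number.

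**Lemma 4.2.** *For each $K$ there is $t(K)>0$, independent of $n$, such that a convex function $\varphi$ that is $K$-regular at $w$ has a $40$-frame at $(w,t)$ for all $0<t\le t(K)$.*

*Proof.* Choose $A$ with $A^T\nabla^2\varphi(w)A=8tI$, and choose $\ell$ so that $g(0)=-1$ and $\nabla g(0)=0$. For small $t$ we have $\|\nabla^3g\|\le K(8K)^{3/2}\sqrt t$ on $\mathbb B(0,3)$. Hence $g$ is arbitrarily close there, in $C^3$, to $4|u|^2-1$. □

The following model has a flat disc of dimension $k$ and nevertheless has frames everywhere.

**Lemma 4.3.** *There is an absolute $K\ge40$ such that, for each $n\geq4$, some convex function $\Phi:\mathbb R^n\to\mathbb R$ has these properties:*

(a) *$\Phi(w)=|w|^2/2$ for $|w|\ge1$, and $|\Phi(w)-|w|^2/2|\le1/2$ for all $w$.*

(b) *$\Phi$ is constant on $\{(x,0):|x|\le1/3\}$.*

(c) *$\Phi$ has a $K$-frame at every $(w,t)$.*

*Proof. Step 1: construction.* For $(s,z)\in\mathbb R\times\mathbb R^{n-k}$ different from the origin, let $\nu(s,z)>0$ be the solution of
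$$s^2\nu^{-2}+|z|^2\nu^{-3/2}=1,$$
and set $\nu(0,0)=0$. Away from the origin, $\nu$ is a smooth function of $(s,|z|^2)$, and
$$\nu(\lambda s,\lambda^{3/4}z)=\lambda\nu(s,z),\qquad \nu-|s|=\frac{|z|^2\sqrt\nu}{\nu+|s|}\le|z|^{4/3}.\tag{3}$$

For $z\ne0$ we have $\Gamma(\nu,s)=|z|^{4/3}$, where $\Gamma(y,s)=y(1-s^2/y^2)^{2/3}$. On $\{y>|s|\}$, the function $\Gamma$ is positive, concave and homogeneous of degree one. It satisfies $\Gamma_y>0$, and the kernel of its Hessian is the radial direction. Differentiating twice in a direction $(a,\zeta)$ gives
$$\Gamma_y\,\nu''=\nabla^2(|z|^{4/3})[\zeta]^2-\nabla^2\Gamma[(\nu',a)]^2\ge0.$$
Equality forces $\zeta=0$ and $(\nu',a)$ to be radial, and the first derivative of the identity then forces $a=0$. Thus $\nabla^2\nu>0$ for $z\neq0$, and $\nu$ is convex by continuity. By (3) and strict convexity, $|\nu_s|<1$ for $z\ne0$.

Put $F(s,z)=s+\nu(s,z)$ and $\Phi_0(x,z)=F(|x|^2-1,z)$. As $F$ is nondecreasing in $s$, the function $\Phi_0$ is convex. It vanishes on $\Sigma=\{(x,0):|x|\le1\}$ and satisfies $0\le\Phi_0(w)\le2|w|^2+1$. Outside $\Sigma$ it is smooth, and
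$$\nabla^2\Phi_0[(v,\zeta)]^2=\nabla^2F[(2\langle x,v\rangle,\zeta)]^2+2F_s|v|^2$$
is positive definite. For $z=0$ and $s>0$, this expression equals $|\zeta|^2/\sqrt s+4|v|^2$.

Fix a smooth convex function $\chi$ with $\chi(r)=|r|$ for $|r|\ge1$. Define
$$q(w)=3|w|^2-5,\qquad\Phi_1=\tfrac12\big(\Phi_0+q+\chi(\Phi_0-q)\big).$$
Then $\Phi_1$ is convex, equals $\Phi_0$ for $|w|^2\le4/3$, and equals $q$ for $|w|^2\ge7$. Outside $\Sigma$ it has positive definite Hessian and is a smooth function of $(|x|^2,|z|^2)$ that does not depend on $n$. So, at any fixed positive distance from $\Sigma$, it is regular with a constant independent of $n$.

Set $\Phi(w)=(\Phi_1(3w)+5)/54$. Convexity gives $|w|-1/2\le\Phi(w)\le1/2$ on the unit ball, and (a) and (b) follow. It remains to find frames for $\Phi_1$.

*Step 2: normalization along spheres.* Fix $x_0\in\mathbb R^k$, $\rho>0$ and a unit vector $e\in\mathbb R^{n-k}$. Put $\tau=\Phi_1(x_0,\rho e)-\Phi_1(x_0,0)>0$ and
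$$G(u',\zeta)=\tau^{-1}\big(\Phi_1(x_0+A'u',\rho\zeta)-\Phi_1(x_0,0)-\langle\nabla_x\Phi_1(x_0,\rho e),A'u'\rangle\big).$$
We claim that, for a suitable invertible $A'$ and an absolute $K_1$,
$$G\text{ is }K_1\text{-regular at }(0,\zeta)\quad\text{whenever }1/4\le|\zeta|\le13.\tag{4}$$

Suppose first that $|x_0|>1.1$ or $\rho>1/100$, and take $A'=\rho I$. For $|u'|\le1/8\le|\zeta|$, the point $(x_0+\rho u',\rho\zeta)$ is at distance at least $1/800$ from $\Sigma$. At these points $\nabla^2\Phi_1\asymp I$, while $\nabla^3\Phi_1$ is bounded and vanishes if $\rho\ge24$. The radial derivative of $\Phi_1(x_0,\cdot)$ is nonnegative and increasing, and equals $|z|$ times a tangential eigenvalue of the Hessian. Hence $\tau\asymp\rho^2$, and (4) follows.

Now let $|x_0|\le1.1$ and $\rho\le1/100$. Put $s_0=|x_0|^2-1$ and $\nu_0=\nu(s_0,\rho e)\le2$, so that $\tau=\nu_0-|s_0|$. With $\sigma=s_0/\nu_0$ and $r=\rho\nu_0^{-3/4}$, we have $\sigma^2+r^2=1$ and
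$$H(a,\zeta):=\frac{F(s_0+\nu_0a,\rho\zeta)}{\tau}=\frac{F(\sigma+a,r\zeta)}{1-|\sigma|}.$$
By (3), as $\sigma\to\pm1$,
$$H(a,\zeta)-\frac{2\max\{\sigma+a,0\}}{1-|\sigma|}\longrightarrow\frac{|\zeta|^2}{\sqrt{1\pm a}}$$
in $C^3$ on $\{|a|\le1/2,\ |\zeta|\le14\}$, and the subtracted term is eventually affine there. Both limits have positive definite Hessian for $\zeta\ne0$. Moreover, $H_a(0,\zeta)\to|\zeta|^2/2$ as $\sigma\to-1$, and $H_a(0,\zeta)=2/(1-\sigma)+O(1)$ as $\sigma\to1$.

Use compactness for the remaining values of $\sigma$. For $1/4\le|\zeta|\le13$, we find that $H$ is regular at $(0,\zeta)$ with an absolute constant, and that
$$H_a(0,\zeta)\asymp\beta:=H_a(0,e),$$
where $\beta$ is bounded below by a positive absolute constant.

Choose $A'$ so that $v=A'u'$ satisfies
$$|u'|^2=\langle x_0,v\rangle^2/\nu_0^2+\beta|v|^2/\nu_0 .$$
The quadratic function $a(u')=(2\langle x_0,v\rangle+|v|^2)/\nu_0$ has $|\nabla a(0)|\le2$ and $\|\nabla^2a\|\le2/\beta$. When $|a(u')|\le1/40$ and $|\zeta|\le14$, we remain in the region where $\Phi_1=\Phi_0$. There $G$ differs from $H(a(u'),\zeta)$ by an affine function. Consequently,
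$$\nabla^2G(0,\zeta)[(u',\dot\zeta)]^2=\nabla^2H\big[(2\langle x_0,v\rangle/\nu_0,\dot\zeta)\big]^2+2H_a|v|^2/\nu_0\asymp|u'|^2+|\dot\zeta|^2 .$$
The third derivative of $G$ involves only $\nabla^2H$, $\nabla^3H$, $\nabla a$ and $\nabla^2a$. It is therefore bounded by an absolute constant on a ball of absolute radius about $(0,\zeta)$. This proves (4).

*Step 3: frames.* The radial convex function $G(0,\cdot)$ vanishes at $0$ and equals $1$ on the unit sphere. So it lies in $[0,|\zeta|]$ for $|\zeta|\le1$, and is at least $|\zeta|$ for $|\zeta|\ge1$.

For $|\zeta|=1$ we have $\nabla_{u'}G(0,\zeta)=0$, and $|\nabla_\zeta G(0,\zeta)|$ is a tangential eigenvalue of the Hessian. By (4), $|\nabla G(0,\zeta)|\le13K_1$ for $1/4\le|\zeta|\le13$. Hence there is an absolute $\kappa\in(0,1/(2K_1))$ such that
$$|G(u',\zeta)-G(0,\zeta)|\le1/8\qquad(|u'|\le\kappa,\ 1/4\le|\zeta|\le13).$$
By convexity, $G\le3/8$ for $|u'|\le\kappa$ and $|\zeta|\le1/4$. Likewise, $G$ has an absolute upper bound on $\{|u'|\le\kappa,|\zeta|\le13\}$. The same bound holds for $-G$, since this set is symmetric and $G(0,0)=0$.

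Given $w=(x_0,z_0)$ and $t>0$, choose $\rho>|z_0|$ with $\Phi_1(x_0,\rho e)=\Phi_1(w)+t$, and put $\zeta_0=z_0/\rho$. Then
$$0\le G(0,\zeta_0)=1-t/\tau\le|\zeta_0|<1.$$
If $t/\tau\le\min\{1/2,t(K_1)\}$, apply Lemma 4.2 to $G$ at $(0,\zeta_0)$. Otherwise $\tau/t\ge1$ is bounded by an absolute constant, and we take
$$g(u)=(\tau/t)\big(G(\kappa u'/3,\zeta_0+4u'')-1\big).$$
The preceding bounds give the first two conditions of a frame. If $u\in Q$ and $|g(u)|\le1/2$, the corresponding value of $G$ is at least $1/2$. Thus $1/4<|\zeta_0+4u''|\le5$, and (4) gives the third condition. □

Fix $K$ from Lemma 4.3. We choose further absolute constants in the following order:
$$\theta=\frac1{32K^2},\qquad\gamma=\frac1{600K},\qquad M\ge\max\{\sqrt{600K},\,t(10)^{-1/2}\},\qquad\Lambda\ge\frac{30000M}{\gamma^2}.$$
The constant $\Lambda$ will be enlarged once, in (6).

Let $\varphi$ be convex, with positive definite Hessian at $w$. Put $A_w=(\nabla^2\varphi(w))^{-1/2}$ and
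$$\mathcal E(w,r)=w+A_w\mathbb B(0,r),\qquad\varphi_{w,r}(u)=\frac{\varphi(w+rA_wu)-\varphi(w)-r\langle\nabla\varphi(w),A_wu\rangle}{r^2}.$$
We call $w$ *$R$-round* if $\varphi_{w,R}$ is $C^3$ on $\mathbb B(0,1)$ and $\|\nabla^3\varphi_{w,R}\|\le1/10$ there. In this case
$$0.9\,\nabla^2\varphi(w)\le\nabla^2\varphi\le1.1\,\nabla^2\varphi(w)\quad\text{on }\mathcal E(w,R).\tag{5}$$

Let $\Phi_\theta(u)=\theta^2\Phi(u/\theta)$. Fix a smooth function $\eta$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$.

**Definition 4.4.** Suppose that $\varphi_{w,r}$ is $C^3$ with $\|\nabla^3\varphi_{w,r}\|\le1/\Lambda$ on $\mathbb B(0,5M)$, and let $O$ be an orthogonal matrix. The *insertion* at $(w,O)$, at scale $r$, modifies $\varphi$ by replacing $\psi(u)=\varphi_{w,r}(Ou)$ with
$$\tilde\psi(u)=\Phi_\theta(u)+\eta(|u|/M)\big(\psi(u)-|u|^2/2\big).$$
Its *patch* is $\mathcal E(w,5Mr)$, its *core* is $\mathcal E(w,2\theta r)$, and its *disc* is
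$$\Delta(w,O)=\big\{\big(w+v,\ \varphi(w)+\langle\nabla\varphi(w),v\rangle+r^2\Phi_\theta(0)\big):v=rA_wO(x,0),\ |x|\le\theta/3\big\}.$$

The function changes only in $\mathcal E(w,2Mr)$. By Taylor's formula, we can fix $\Lambda$ so large that, on $\mathbb B(0,5M)$,
$$\|\nabla^i(\psi-|u|^2/2)\|\le\theta^2/M,\qquad\|\nabla^i(\tilde\psi-\Phi_\theta)\|\le\theta^2/M\qquad(0\le i\le3).\tag{6}$$

**Lemma 4.5.** *Let $\tilde\varphi$ be obtained from a convex function $\varphi$ by countably many insertions at scale $r$ with disjoint patches.*

(a) *The function $\tilde\varphi$ is convex and $|\tilde\varphi-\varphi|\le\theta^2r^2$. Its graph contains the inserted discs and every nondegenerate segment contained in the graph of $\varphi$.*

(b) *If $\varphi$ has $K$-frames at all $(w,t)$ with $t\le r^2$, then so does $\tilde\varphi$.*

(c) *Let $R\le\theta r/4$, and let $w$ be $R$-round for $\varphi$ and belong to no core. Then $w$ is $R$-round for $\tilde\varphi$, and $\frac12\nabla^2\varphi(w)\le\nabla^2\tilde\varphi(w)\le2\nabla^2\varphi(w)$.*

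*Proof.* (a) The function $\tilde\psi$ equals $\Phi_\theta$ for $|u|<M$ and $\psi$ for $|u|>2M$. By (6), its Hessian is at least $I/2$ for $\theta<|u|<5M$. It is thus locally convex, and hence convex. A pointwise limit handles countably many insertions. Also $|\tilde\psi-\psi|\le\theta^2/2+2\theta^2/M\le\theta^2$. The discs lie in the graph by Lemma 4.3(b). A nondegenerate segment on which $\varphi$ is affine meets no patch, since patches are open and $\nabla^2\varphi>0$ on them.

(b) We use the following observation. Suppose that a function has Hessian at least $I/2$ on a spherical shell of width $M/4$, and is within $K$ of an affine function on a convex set $U$. Then $U$ cannot cross the shell. Otherwise $U$ would contain a segment of length $M/4$ in the shell, and the second difference on that segment would be at least $M^2/128>4K$.

Let $t\le r^2$. If $w$ has coordinate $|u|\le M/2$ in some patch, take a frame of $\Phi_\theta$ at $(u,t/r^2)$. By the observation, its domain lies in $\mathbb B(0,M)$, where $\tilde\psi=\Phi_\theta$.

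If $M/2\le|u|\le3M$, then $M^{-2}\tilde\psi(M\,\cdot)$ is $10$-regular at $u/M$ by (6). Lemma 4.2 applies because $t/(Mr)^2\le t(10)$.

For any other $w$, the observation shows that the domain of a frame of $\varphi$ at $(w,t)$ misses all the modified sets. The same frame then serves for $\tilde\varphi$.

(c) If $w$ has coordinate $2\theta\le|u|\le3M$ in some patch, both assertions follow from (6), since $\Phi_\theta=|\cdot|^2/2$ on $\mathbb B(u,\theta/2)$. Otherwise, note that $\varphi$ is within $R^2\le r^2$ of an affine function on $\mathcal E(w,R)$. The observation gives $\tilde\varphi=\varphi$ on this ellipsoid. □

## 5. Ordering cones that require exponentially many errors

We now choose the discs so that any moderately large family of hyperplanes through a point just above the graph meets a common disc. The first lemma makes the choice at one scale.

**Lemma 5.1.** *Let $n$ exceed a suitable absolute constant, and let $1\le N\le2^n$. Let $\varphi$ be convex, $r>0$ and $R=\Lambda r$. There are countably many cells $Z_i=\mathcal E(w_i,R/4)$ with $R$-round centers, and countably many insertions at scale $r$ with disjoint patches, such that:*

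(a) *The cells cover all $R$-round points, and no point lies in more than $30^n$ cells.*

(b) *Let $h_1,\dots,h_N$ be affine functions on $\mathbb R^{n+1}$. Suppose that, for some $i$, the event that every $h_l$ takes both signs on $\Delta(w,O)$ has probability greater than $\gamma^n$, where $(w,O)$ is uniform in $Z_i\times O(n)$. Then one inserted disc meets all the sets $\{h_l=0\}$.*

*Proof.* Take a maximal disjoint family of ellipsoids $\mathcal E(w_i,R/10)$ with $R$-round centers. It is countable. By (5), if two ellipsoids of radius $R$ with $R$-round centers meet, the norms defined by the Hessians at their centers agree within a factor $1.11$. Maximality therefore gives the covering property. A volume comparison shows that $\mathcal E(w_i,R)$ meets at most $30^n$ of the ellipsoids $\mathcal E(w_{i'},R)$, itself included. This proves (a).

By (5), an insertion at scale $r$ is allowed at each $w\in Z_i$, and its patch lies in $\mathcal E(w_i,R)$.

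An affine function $h$ takes both signs on a disc exactly when its squared value at the center is less than $(\theta/3)^2$ times the squared norm of its gradient in the parameter $x$. This condition has the form
$$\langle\Psi(w,O),h\otimes h\rangle>0,$$
where $h$ is identified with its $n+2$ coefficients and $\Psi$ is continuous. By Lemma 2.3(c), the events in (b) form a family of VC dimension at most $2(n+2)^2N\log_2(3N)$.

Restrict for the moment to rational coefficients. By Lemma 2.3(d), for large $n$, a sample of $L=\lfloor(3/\gamma)^n\rfloor$ independent pairs from $Z_i\times O(n)$ meets all these events of probability greater than $\gamma^n$, with probability at least $1/2$.

We choose such samples successively for $i=1,2,\dots$. If the patch at a new point $w\in Z_i$ meets the patch at another sample point $w'$, then the distance between $w$ and $w'$, in the norm of $\nabla^2\varphi(w_i)$, is at most $12Mr$. For a given $w'$ this has probability at most $(48M/\Lambda)^n$. At most $30^nL^2$ pairs have to be considered, and
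$$30^nL^2(48M/\Lambda)^n<1/2.$$
So at each step there is a sample with the required property that keeps all patches disjoint.

Finally, approximate arbitrary $h_l$ by affine functions with rational coefficients. By Fatou's lemma, the corresponding probabilities eventually exceed $\gamma^n$. One of the $L$ discs of the cell then works along a subsequence. As this disc is compact, it meets each set $\{h_l=0\}$. □

**Proposition 5.2.** *There is an absolute $c_1>0$ such that, for all large $n$, some convex function $\varphi:\mathbb R^n\to\mathbb R$ with $|\varphi(w)-|w|^2/2|\le1$ has the following property. If $0<\bar y-\varphi(\bar w)\le1/2$, then for any $N=\lfloor e^{c_1n}\rfloor$ hyperplanes through $(\bar w,\bar y)$ there is a convex subset of the graph of $\varphi$ that meets all of them.*

*Proof.* Put
$$\lambda=\frac{\theta}{K^3\Lambda},\qquad\alpha=\frac{\theta\lambda^2}{25K^3},\qquad c_1=\min\Big\{\frac{\alpha^2}{20},\frac{c_0}2\Big\},\qquad r_j=\lambda^j.$$
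Start with $\varphi_0(w)=|w|^2/2$, which has $K$-frames everywhere. Obtain $\varphi_j$ from $\varphi_{j-1}$ by the insertions of Lemma 5.1 at scale $r_j$. By Lemma 4.5, $\varphi_j$ has $K$-frames for all $t\le r_j^2$. The sequence converges to a convex function $\varphi$ whose graph contains every inserted disc, and
$$|\varphi-\varphi_{j-1}|\le2\theta^2r_j^2\le r_j^2/4.$$

Given $(\bar w,\bar y)$, choose $j\ge1$ with $r_j^2/2<\bar y-\varphi(\bar w)\le r_{j-1}^2/2$. Then $t:=\bar y-\varphi_{j-1}(\bar w)$ satisfies
$$r_j^2/4\le t\le r_{j-1}^2.$$
Take a $K$-frame $g$ of $\varphi_{j-1}$ at $(\bar w,t)$, and work in the coordinates
$$(u,y)\mapsto(\bar w+Au,\ \ell(u)+ty).$$
The given point becomes the origin, and $\varphi_{j-1}$ becomes $g$. The function $\varphi_j$ becomes a convex function $\tilde g$ with $|\tilde g-g|\le4\theta^2\le1/8$. In particular, $\tilde g$ is $3K$-Lipschitz on $\mathbb B(0,2)$. The hyperplanes are the zero sets of
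$$h_l(u,y)=\langle a_l,u\rangle+b_ly,\qquad|a_l|^2+b_l^2=1.$$
We verify the hypothesis of Lemma 5.1(b) for $\varphi_j$ at scale $r_{j+1}$. Throughout, $n$ is large and $\omega_n$ is the volume of the unit ball.

*Step 1: many points of the graph are close to all the hyperplanes.* Let
$$W=\{u\in Q:|\tilde g(u)|\le\alpha,\ |\langle a_l,u\rangle|\le\alpha\text{ for all }l\}.$$
Consider the points $u=\sigma(x,e)$ with $|x|\le1$, $|e|=1$ and $0<\sigma\le1$. The volume element is $\sigma^{n-1}d\sigma\,dx\,de$. By Lemma 2.3(a), the proportion of pairs $(x,e)$ with $|\langle a_l,(x,e)\rangle|>\alpha$ for some $l$ is at most $4Ne^{-k\alpha^2/8}\le1/2$.

Along each ray, $\tilde g$ passes from at most $-7/8$ to at least $7/8$, and it is $5K$-Lipschitz in $\sigma$. So $|\tilde g|\le\alpha$ on an interval of length at least $2\alpha/(5K)$, on which $\sigma\ge1/(7K)$. Hence
$$\operatorname{vol}W\ge\alpha(7K)^{-n}\operatorname{vol}Q\ge(8K)^{-n}\omega_n.$$
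On $W$ we have $|g|\le1/4$, so $g$ is $K$-regular at every point of $W$.

*Step 2: one cell contains many of these points.* Suppose that a core $\mathcal E(w,2\theta r_j)$ of stage $j$ meets $W$. By (6), the Hessian of $g$ at its center is at least $I/(1.1K)$. In our coordinates, $\mathcal E(w,r_j)$ therefore has diameter at most $4\sqrt{1.1K}$ and lies in $\mathbb B(0,K)$. These ellipsoids are disjoint, so the cores that meet $W$ have total volume at most $(2\theta K)^n\omega_n=(16K)^{-n}\omega_n$. Removing them leaves a set $W'$ with
$$\operatorname{vol}W'\ge(9K)^{-n}\omega_n.$$

Let $R=\Lambda r_{j+1}=\theta K^{-3}r_j$. Since $R/\sqrt t\le2\theta K^{-3}$, regularity of $g$ shows that the points of $W'$ are $R$-round for $\varphi_{j-1}$. By Lemma 4.5(c), they are $R$-round for $\varphi_j$, and
$$I/(2K)\le\nabla^2\tilde g\le2KI\quad\text{on }W'.\tag{7}$$
Thus the cells of stage $j+1$ cover $W'$. By (5) and (7), those that meet $W'$ lie in $\mathbb B(0,2)$, so their volumes add up to at most $60^n\omega_n$. Consequently, some cell $Z$ satisfies
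$$\operatorname{vol}(Z\cap W')\ge(540K)^{-n}\operatorname{vol}Z.\tag{8}$$

*Step 3: at least half of the discs at each of these points cross all the hyperplanes.* Fix $u\in W'$ and put $m_l=a_l+b_l\nabla\tilde g(u)$. We have $|h_l(u,\tilde g(u))|\le2\alpha$ and
$$\langle m_l,u\rangle-h_l(u,\tilde g(u))=b_l\big(\langle\nabla\tilde g(u),u\rangle-\tilde g(u)\big).$$
By convexity, the last bracket is at least $-\tilde g(0)\ge7/8$. Therefore $|b_l|\le2|m_l|+3\alpha$, and
$$1\le|a_l|+|b_l|\le|m_l|+4K|b_l|\le9K|m_l|+12K\alpha.$$
It follows that $|m_l|\ge1/(18K)$.

Put $\rho=r_{j+1}/\sqrt t\in[\lambda^2,2\lambda]$. The disc associated with $(u,O)$ consists of the points
$$\big(u+v,\ \tilde g(u)+\langle\nabla\tilde g(u),v\rangle+\rho^2\Phi_\theta(0)\big),\qquad v=\rho TO(x,0),\quad|x|\le\theta/3,$$
where $T$ does not depend on $O$ and $T^T\nabla^2\tilde g(u)T=I$. By (7), $|T^Tm_l|\ge|m_l|/\sqrt{2K}\ge K^{-3}$.

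By Lemma 2.3(b), with probability at least $1-Ne^{-c_0n}\ge1/2$ over $O$, the first $k$ coordinates of every vector $O^TT^Tm_l$ have norm at least $K^{-3}/2$. Each $h_l$ then varies on the disc by at least $\theta\rho/(6K^3)$ in both directions from its central value. That value has modulus at most
$$2\alpha+\theta^2\rho^2/2<\theta\rho/(6K^3).$$
So every $h_l$ takes both signs on the disc.

By (8), this event has probability at least $\frac12(540K)^{-n}>\gamma^n$ in $Z\times O(n)$. Lemma 5.1(b) now provides the required disc. □

Proposition 5.2 deals only with points near the graph. A limit of rescalings removes this restriction and gives the main result.

**Theorem 5.3.** *There is an absolute constant $c>0$ such that, for every $p\ge2$, some closed, pointed, solid convex cone $D\subset\mathbb R^p$ satisfies*
$$\mathcal N(D)\ge e^{cp}.$$

*Proof.* Since $\mathcal N(D)\ge p$ for every cone, it suffices to consider large $p$. Let $n=p-2$, and take $\varphi$ and $N$ from Proposition 5.2.

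Call an interior point $\xi$ of a closed convex cone $P$ *obstructed* if, for all $h_1,\dots,h_N\in\xi^\perp$, there are $b\in P^+\setminus\{0\}$ and $v_1,\dots,v_N\in P\setminus\{0\}$ with
$$\langle b,v_l\rangle=\langle h_l,v_l\rangle=0\qquad(1\le l\le N).\tag{9}$$
This property is invariant under linear isomorphisms.

Let
$$P=\operatorname{cl}\{\sigma(w,y,1):\sigma\ge0,\ y\ge\varphi(w)\}.$$
As $\varphi$ grows quadratically, the closure adds only the ray through $(0,1,0)$. So $P$ is pointed and solid. Define the *height* of an interior point $\sigma(w,y,1)$ as $y-\varphi(w)$. Every point of height at most $1/2$ is obstructed. Indeed, take the $v_l$ over the convex set given by Proposition 5.2, and let $b$ support $P$ at the boundary point $\sum v_l$.

Put $\xi_i=(0,\varphi(0)+1/i,1)$. The set $J_i=(P-\xi_i)\cap(\xi_i-P)$ is a convex body, symmetric about the origin, that contains $\xi_i$. By John's theorem (see [1]), there are linear isomorphisms $T_i$ with
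$$\mathbb B(0,1)\subset T_iJ_i\subset\mathbb B(0,p).$$
Along a subsequence, $T_i\xi_i\to\xi_\infty$, and $P_i=T_iP$ converges in the Painlevé–Kuratowski sense to a closed convex cone $P_\infty\supset\mathbb B(\xi_\infty,1)$. Every compact subset of $\operatorname{int}P_\infty$ eventually lies in $\operatorname{int}P_i$ (see [15, Proposition 4.15]).

If $P_\infty$ contained a line with unit direction $v$, then $T_i\xi_i\pm pv\in P_i$ for large $i$. This would give $pv\in T_iJ_i$, which is impossible. Hence $P_\infty$ is pointed.

Let $\xi\in\operatorname{int}P_\infty$. Choose $a>0$ such that $a\xi_\infty-\xi$ and $a\xi-\xi_\infty$ are interior points. For large $i$, the point $\mu_i=T_i^{-1}\xi$ satisfies
$$\mu_i,\quad a\xi_i-\mu_i,\quad a\mu_i-\xi_i\in\operatorname{int}P.$$
Write $\mu_i=\sigma(w,y,1)$. The last relation gives $\sigma\ge1/a$. The function $\sigma(w,y,1)\mapsto\sigma(y-\varphi(w))$ is positive and superadditive on $\operatorname{int}P$, so the second relation gives $\sigma(y-\varphi(w))\le a/i$. Thus $\mu_i$ has height at most $a^2/i$, and $\xi$ is obstructed in $P_i$ for large $i$. Normalizing the vectors $b$ and $v_l$ in (9) and passing to the limit, we see that $\xi$ is obstructed in $P_\infty$.

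Set $D=P_\infty^+$, so that $D^+=P_\infty$. Given $\xi\in D^{s+}$ and $h_1,\dots,h_N\in\xi^\perp$, scale $b$ in (9) so that $b\in B_\xi$. Then $\langle b+\varepsilon h_l,v_l\rangle=0$ for all $\varepsilon>0$, so no $h_l$ illuminates $b$. Hence $I(B_\xi)>N$ for every $\xi\in D^{s+}$, and Theorem 3.2 yields $\mathcal N(D)>e^{c_1(p-2)}$. □

Up to affine equivalence, the bases of a cone are exactly the images of one base under the projective transformations defined on all of it. Theorems 3.2 and 5.3, together with (1), therefore give the following consequences.

**Corollary 5.4.** (a) *As $D$ ranges over the closed, pointed, solid convex cones in $\mathbb R^p$,*
$$e^{cp}\le\max_D\mathcal N(D)\le4^{p+o(p)}.$$

(b) *For every $d\geq1$ there is a convex body in $\mathbb R^d$ whose image under each projective transformation defined on it has illumination number at least $e^{cd}$.*

**Remark 5.5.** (a) The base in [9, Theorem 3.8] can always be replaced by a finite set, by (2). However, no bound subexponential in $p$ on the size of that set holds for all cones, if solutions are to exist for all problems with bounded image. Indeed, the conclusion of that theorem, applied to constant sequences, implies (R2).

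(b) The constant $c$ given by the proof is very small, and we do not determine its optimal value. Any improvement of (1) carries over to Corollary 5.4(a); see [8] for recent work on that bound. For large $p$, the cones of Theorem 5.3 are necessarily nonpolyhedral and are obtained nonconstructively. Example 3.4 gives explicit cones with the weaker bound $m^{m-1}$, where $p=m^2$.
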